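# Rate control protocols that are stable on every network: sums, maxima and the necessity of optimization

Claude

*Autonomous unpublished manuscript*

Kelly, Maulloo and Tan showed that rate control derived from an optimization problem is stable on every network. This paper proves a converse. We consider fluid models with fixed routes and no delays, in which each resource has one congestion signal, positive in equilibrium only if the resource is full. A source's rate may be any positive, continuous, non-increasing function of the signals on its route that decreases strictly to zero in the largest of them. No utility, additivity, symmetry or smoothness is assumed.

Protocols that allow routes of one, two and three resources fall into two classes. In the first, all sources combine signals by one operation, which up to relabelling is a sum, a maximum, or a hierarchy of these. On every network the equilibrium rates are then unique, solve a lexicographic optimization problem, and are reached by the dual algorithm with any gains. For every other protocol there are networks with arbitrarily many equilibria, the dual algorithm on suitable networks with suitable gains imitates any differential equation on a cube, and finding an approximate equilibrium is PPAD-hard. If rates must also scale with capacities, the first class reduces to weighted α-fairness, including max-min fairness.

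**Keywords:** α-fairness, congestion control, Lyapunov function, max-min fairness, PPAD, shadow prices, tatonnement.

## Introduction

A rate control protocol is designed once, and is then run on networks whose topology, capacities and traffic its designer cannot know. What is wanted, therefore, is stability on every network. Kelly, Maulloo and Tan [1] found a way to obtain it. If each source responds to the sum of the shadow prices along its route, then the network solves a concave optimization problem, whose objective is a Lyapunov function. Much of the later theory of congestion control rests on this idea [2], [3], [4].

In this paper we ask whether there is any other way. Sources can be told much more than a sum, and existing ones respond variously to loss, delay, marks and explicit rates. One other design is known to work, in which a source responds only to the worst resource on its route [5]; Voice and Raina [6] proved global convergence for a protocol of this type. We show, in a model that presupposes neither design, that these two and their lexicographic combinations are the only protocols that are stable on every network. We also show that the others fail badly.

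The closest earlier work is that of Tang *et al.* [7], [8]. Their sources add prices along routes, but different classes of source see different functions of each price. They gave examples with several equilibria, and sufficient conditions for uniqueness and local stability that restrict the topology or the degree of heterogeneity. Our condition is necessary and sufficient, and additivity is one of its conclusions. Agarwal *et al.* [9] have recently argued for describing a protocol, as we do, by its steady-state map from congestion signals to rates.

The result bears on fairness as well. Borst *et al.* [10] showed that, among utility maximizing allocations, scaling properties single out the weighted α-fair allocations of Mo and Walrand [11]. We obtain the same family from stability and scale invariance, without assuming that there is an objective function.

In economics it is known that excess demand functions, and hence tatonnement processes, can be almost arbitrary [12], and Smale [13] proved a similar result for competing species. In those theorems the behaviour of the agents is chosen to fit the desired dynamics. Here it is fixed by the protocol, and we may choose only the network and its gains. Nearer in spirit are the theorem of Chen *et al.* [14] that non-monotone markets are computationally hard, and that of Gopalakrishnan *et al.* [15] that cost sharing rules which guarantee a pure equilibrium must have a potential.

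The next section describes the model and outlines the results. The two sections after it contain the proofs, one for each side of the dichotomy. We then give examples, treat scale invariance and resources of several kinds, and close with some open questions.

## Outline of results

### The basic model

Each resource $j$ has a *signal* $\mu_j\ge0$. This is its state of congestion, and any quantity it reports to a source, such as a delay or a marking probability, is some function of $\mu_j$. A *law* of length $k$ is a function $F:[0,\infty)^k\to(0,\infty]$ giving the rate of a source whose route has $k$ resources. We assume the following.

- (L1) $F$ is continuous, non-increasing in each argument, and finite except possibly at the origin.
- (L2) $F$ decreases strictly when a largest argument is increased.
- (L3) $F$ tends to zero as its largest argument tends to infinity.

A *protocol* is any collection of laws that includes at least one law of each of the lengths 1, 2 and 3. We fix three such laws and call them $G_1,G_2,G_3$. A protocol may contain many laws of the same length, describing different classes of user.

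A *network* consists of a finite set $J$ of resources, with capacities $C_j>0$, and a finite set $R$ of routes. Route $r$ is an ordered list of distinct resources. It has a law $F_r$ from the protocol and a *weight* $n_r>0$, the number of users on it, which we treat as a real number. Rates and loads are

$$x_r=F_r(\mu_j,\ j\in r),\qquad y_j=\sum_{r:j\in r}n_rx_r, \tag{1}$$

and we call $n_rx_r$ the *flow* on route $r$. The vector $\mu$ is an *equilibrium* if, for every $j$,

$$y_j\le C_j,\quad\text{with equality if }\mu_j>0. \tag{2}$$

The *dual algorithm*, with gains $\kappa_j>0$, is

$$\frac{d}{dt}\mu_j(t)=\kappa_j\big(y_j(t)-C_j\big), \tag{3}$$

with the right side replaced by its positive part when $\mu_j(t)=0$. The laws $w/\sum_j\mu_j$ give the dual algorithm of [1], with exact capacity constraints.

A *trajectory* is a locally Lipschitz path, with finite rates, that satisfies (3) for almost all $t$. Equivalently, $\mu_j$ is obtained by integrating $\kappa_j(y_j-C_j)$ and reflecting at zero. Reflection is continuous in the uniform norm. Hence trajectories exist locally, by Peano's argument, and locally uniform limits of trajectories with uniformly bounded rates are trajectories. They need not be unique, and our statements apply to all of them.

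### Tiered protocols

Choose a family, possibly empty, of disjoint open intervals $(a,b)\subseteq(0,\infty)$, called *bands*. For each band choose an increasing homeomorphism $\varphi:[a,b)\to[0,\infty)$. The associated *tiered sum* is

$$u\oplus v=\begin{cases}\varphi^{-1}\big(\varphi(u)+\varphi(v)\big)&\text{if $u$ and $v$ lie in the same band,}\\ \max(u,v)&\text{otherwise.}\end{cases} \tag{4}$$

A protocol is *tiered* if there is one tiered sum such that every law has the form

$$F(\mu_1,\dots,\mu_k)=D_F(\mu_1\oplus\dots\oplus\mu_k). \tag{5}$$

Here $D_F(u)=F(u,0,\dots,0)$, a strictly decreasing function.

With the single band $(0,\infty)$, the numbers $\varphi(\mu_j)$ are shadow prices and we recover the framework of [1]. With no bands, each source responds to its worst resource. In general prices add within a band, and a higher band overrides everything below it. Note that if $G_2$ is strictly decreasing in both arguments, then only the single band $(0,\infty)$ is possible.

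### The dichotomy

**Theorem 1** *For any protocol the following are equivalent.*

*(a) The protocol is tiered.*

*(b) Every network has a unique vector of equilibrium rates, and for all gains the rates converge to it along every trajectory.*

*(c) For every choice of routes, laws and weights, the equilibrium rates are unique for a dense set of capacity vectors.*

*(d) On every network, for all gains, the rates converge along every trajectory.*

Clearly (b) implies (c) and (d). Theorem 2 shows that (a) implies (b), and Theorem 3 identifies the optimization problem that is then solved. Theorems 4 and 5 show that (c) and (d) both fail if the protocol is not tiered. More is true in that case: there can be any number of equilibria, and the algorithm (3) can imitate any differential equation. Theorem 6 adds that approximate equilibria are then PPAD-hard to find by any method.

Property (c) does not mention the algorithm (3). So consider any implementation whose steady states are the solutions of (1)–(2), whatever its internal variables, gains or delays. If on every network it leads to rates that do not depend on the initial state, then the protocol is tiered.

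The negative results are not due to coincidences among the capacities. Call a conclusion about a network *robust* if, for some $\eta>0$ and $M<\infty$, it still holds when each $C_j$ in (2) and (3) is replaced by a continuous function $q_j(\mu_j)$ that is within $\eta$ of $C_j$ on $[0,M]$. This covers small changes of capacity. It also covers the steady states produced by the penalty functions $\mu_j=(y_j-C_j+\varepsilon)^+/\varepsilon^2$ of the primal algorithm in [1], for small $\varepsilon$.

The proofs turn on one definition. A *section* $\tilde F(u,v)$ of a law is obtained by placing $u$ and $v$ in two of its positions, in either order, and fixing the other arguments. A *reversal* is a section $\tilde F$ and a pair of points $P,P'\in[0,\infty)^2$ with

$$G_2(P)<G_2(P'),\qquad \tilde F(P)>\tilde F(P'). \tag{6}$$

Thus two sources disagree about which of two states of a pair of resources is the more congested. Without a reversal, the laws define an associative operation on signals. With one, we can build subnetworks that copy, negate and add flows, and from these an analogue computer.

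## Protocols without a reversal

In this section we show that a protocol without a reversal is tiered, and we establish the stability and fairness of tiered protocols.

### Structure

We use the following theorem of Mostert and Shields [16] and Ling [17]; see also [18], Chapter 5. Let $\oplus$ be a continuous, commutative, associative, non-decreasing operation on $[0,\infty]$ with identity $0$. Then there are disjoint open intervals $(a,b)$, each with a continuous strictly increasing $\varphi:[a,b]\to[0,\infty]$ satisfying $\varphi(a)=0$, such that
$$u\oplus v=\varphi^{-1}\big(\min\{\varphi(u)+\varphi(v),\varphi(b)\}\big)$$
when $u,v$ lie in the same interval, and $u\oplus v=\max(u,v)$ otherwise.

**Lemma 1** *A protocol is tiered if and only if it has no reversal.*

*Proof.* In a tiered protocol every section is a non-increasing function of $u\oplus v$, so there is no reversal.

Suppose conversely that there is none. The map $G_2(\cdot,0)$ is a homeomorphism onto the range of $G_2$, so the equation
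$$G_2(u\oplus v,0)=G_2(u,v)$$
defines a continuous non-decreasing operation, with $u\oplus0=u$.

Let $\tilde F$ be a section. If $w>u\oplus v$ then $G_2(w,0)<G_2(u,v)$, and so $\tilde F(w,0)\le\tilde F(u,v)$. If $w<u\oplus v$ the inequalities are reversed. Letting $w$ tend to $u\oplus v$ gives

$$\tilde F(u,v)=\tilde F(u\oplus v,0). \tag{7}$$

(If $u\oplus v=0$ then $u=v=0$, by (L2), and (7) is trivial.) Thus in any law we may merge any argument into any other.

Put $h(v)=0\oplus v$. Merging the first argument of $G_2$ into the second gives $G_2(v,u)=G_2(0,u\oplus v)$, that is, $v\oplus u=h(u\oplus v)$. With $u=0$ this reads $v=h(h(v))$. A non-decreasing involution is the identity map, so $\oplus$ is commutative. Merging the arguments of $G_3$ in two orders gives
$$G_3\big((u\oplus v)\oplus w,0,0\big)=G_3(u,v,w)=G_3\big(u\oplus(v\oplus w),0,0\big),$$
so $\oplus$ is associative. Repeated merging gives (5) for every law.

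Since $u\oplus v\ge\max(u,v)$, the operation extends continuously to $[0,\infty]$ and the quoted theorem applies. If some $\varphi(b)$ were finite, then $u\oplus v$ would equal $b$ on an open set of finite pairs. This contradicts (L2) if $b<\infty$, and the finiteness of $u\oplus v$ if $b=\infty$. Hence $\oplus$ has the form (4). □

### Global stability

For the rest of this section the protocol is tiered. Write $\lambda_r=\bigoplus_{j\in r}\mu_j$, so that $x_r=D_r(\lambda_r)$.

A *tier* is either a band or a single point of $[0,\infty)$ that lies in no band. Two facts follow from (4). First, a finite tiered sum lies in the same tier as its largest term. Second, if the function $\varphi$ of a band $(a,b)$ is extended by zero on $[0,a]$, then

$$\varphi(u\oplus v)=\varphi(u)+\varphi(v),\qquad u,v\in[0,b). \tag{8}$$

Call a trajectory *complete* if it is defined for all real $t$ and has bounded signals and rates. The next lemma gives a Lyapunov function that controls the most congested routes. Within a band it is of a familiar kind (compare [19]).

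**Lemma 2** *Let $\mu^*$ be an equilibrium of a network with at least one route. Let $m=\max_r\lambda^*_r$ and $R_0=\{r:\lambda_r^*=m\}$. Then every complete trajectory lies in $[0,m]^J$. On this cube there is a continuous function $\mathcal V\ge0$, with $\mathcal V(\mu^*)=0$, that is non-increasing along complete trajectories. If it is constant along one, then $x_r(t)=x_r^*$ for all $t$ and all $r\in R_0$.*

*Proof.* If $\mu_j\ge m'>m$, then

$$y_j\le\sum_{r:j\in r}n_rD_r(m')<C_j, \tag{9}$$

because $D_r(m')<x_r^*$. A signal above $m$ would therefore grow at least linearly in reversed time. This proves the first assertion. If $m=0$ the rest is trivial, so let $m>0$.

Suppose that $m$ lies in a band, with function $\varphi$ extended as in (8). Let
$$\mathcal V(\mu)=\sum_j\frac1{\kappa_j}\int_{\mu_j^*}^{\mu_j}\big(\varphi(u)-\varphi(\mu_j^*)\big)\,du .$$
Then, for almost all $t$,
$$\begin{aligned}\frac{d}{dt}\mathcal V&\le\sum_j\big(\varphi(\mu_j)-\varphi(\mu_j^*)\big)(y_j-C_j)\\
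&\le\sum_j\big(\varphi(\mu_j)-\varphi(\mu_j^*)\big)(y_j-y_j^*)
=\sum_rn_r\big(\varphi(\lambda_r)-\varphi(\lambda_r^*)\big)(x_r-x_r^*).\end{aligned}$$
The first inequality holds because the first factor is non-positive when $\mu_j=0$. The second uses (2), and the equality uses (8). Every term of the last sum is non-positive, and a term with $r\in R_0$ vanishes only if $\lambda_r=m$.

Suppose instead that $m$ lies in no band. Then $\lambda_r(t)\le m$ for all $r$, and so $x_r(t)\ge x_r^*$ for $r\in R_0$. The resources in $J_0=\{j:\mu_j^*=m\}$ are full at $\mu^*$, and a route meets $J_0$ exactly when it belongs to $R_0$. Let $\mathcal V(\mu)=\sum_{j\in J_0}(m-\mu_j)/\kappa_j$. Then
$$\frac{d}{dt}\mathcal V\le-\sum_{j\in J_0}(y_j-y_j^*)=-\sum_{r\in R_0}|r\cap J_0|\,n_r(x_r-x_r^*),$$
and the conclusion again follows. □

**Theorem 2** *Under a tiered protocol every network has an equilibrium, and all its equilibria have the same rates $x^*$. For all gains, $x(t)\to x^*$ along every trajectory.*

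*Proof.* By (L3) there is an $M$ such that $y_j<C_j$ whenever $\mu_j=M$. Add $\min(y_j,2C_j)-C_j$ to each $\mu_j$, and project the result onto $[0,M]^J$. This map has a fixed point, by Brouwer's theorem, and any fixed point $\mu^*$ is an equilibrium.

We claim that every complete trajectory is constant and has rates $x^*$. As in [6], we proceed by removing routes. The claim is clear when there are no routes. Assume it for networks with fewer routes than the given one.

First consider a complete trajectory with $x_r(t)\equiv x_r^*$ for all $r\in R_0$. Delete these routes, subtract their flows from the capacities, and delete the resources left without a route. The remaining capacities are positive. The restrictions of $\mu^*$ and $\mu(\cdot)$ are an equilibrium and a complete trajectory of the smaller network, so $x(t)\equiv x^*$. All loads in the original network are then constant, and (3) and boundedness force every signal to be constant.

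Now take any complete trajectory. The bounded monotone function $\mathcal V(\mu(t))$ converges as $t\to-\infty$. By the Arzelà–Ascoli theorem there are times $t_n\to-\infty$ such that $\mu(t_n+\cdot)$ converges to a complete trajectory, and $\mathcal V$ is constant along this limit. By Lemma 2 and the previous paragraph, the limit is an equilibrium $\mu^-$ with rates $x^*$.

Apply Lemma 2 to $\mu^-$, which has the same $m$ and $R_0$ as $\mu^*$. The resulting function is non-negative and non-increasing along $\mu(\cdot)$, and it tends to zero along $t_n$. It is therefore identically zero along $\mu(\cdot)$. Hence $x_r(t)\equiv x_r^*$ for $r\in R_0$, and the claim follows.

Equilibria are complete trajectories, so their rates are unique. Finally, consider any trajectory started at time $0$. Its signals are bounded, by (9). Its rates are bounded too, since while $n_rx_r>\max_jC_j$ all signals on $r$ increase. Every sequence of times tending to infinity thus has a subsequence along which the translates of the trajectory converge to a complete trajectory. Hence $x(t)\to x^*$. □

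### Fairness

Assign each route to the tier containing $\lambda_r^*$. Routes in the tier $\{0\}$ send at their greatest possible rate. The other tiers are served in order of priority, from the top.

**Theorem 3** *Let $T\ne\{0\}$ be a tier and $R_T$ its set of routes. Let $x\ge0$ be any rates that respect the capacities and agree with $x^*$ in all higher tiers. If $T$ is a point, then $x$ cannot exceed $x^*$ on one route of $R_T$ without falling below it on another. If $T$ is a band $(a,b)$, then*

$$\sum_{r\in R_T}n_r\varphi(\lambda_r^*)(x_r-x_r^*)\le0. \tag{10}$$

*Proof.* A resource with $\mu_j^*\in T$ is full, and carries no route of a lower tier. Hence $\sum_{r\in R_T:j\in r}n_r(x_r-x_r^*)\le0$. Every route of $R_T$ uses such a resource, which proves the first statement. For the second, multiply by $\varphi(\mu_j^*)$, sum over these resources and use (8). □

Define a concave function $U_r$ on $x>D_r(b)$ by $U_r'=\varphi\circ D_r^{-1}$, with $U_r'=0$ beyond $D_r(a)$. Inequality (10) says that $x^*$ maximizes $\sum_{r\in R_T}n_rU_r(x_r)$ over the capacity left by the higher tiers. With the single band $(0,\infty)$ this is the problem $SYSTEM$ of [1]. The utilities depend on the protocol, but not on the network.

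## Protocols with a reversal

In this section the protocol is not tiered, so by Lemma 1 it has a reversal. We describe one construction and draw three conclusions from it.

### Valves

A *window* is an interval $W=[W^-,W^+]$ with $0<W^-<W^+<\infty$. Take a law $F$, assign a window to each position, and call one position the *control*. Let $\xi^-$ be the value of $F$ with the control at the top of its window and every other argument at the bottom of its own. Let $\xi^+$ be the value with tops and bottoms exchanged. We have a *valve* if

$$\xi^-<\xi^+. \tag{11}$$

The control can then set the rate anywhere in $[\xi^-,\xi^+]$, whatever the other signals do within their windows. For example, $G_1$ with any window is a valve.

Write $W\to W'$ if some valve has control window $W$ and has $W'$ among its other windows. A *chain* is a sequence of such arrows. Usually a wide window can control only a narrow one. A reversal allows a chain to run from narrow to wide.

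**Lemma 3** *There are $p,\delta>0$ such that, for arbitrarily small $\gamma>0$, a chain of positive even length leads from $[p,p+\gamma]$ to $[p,p+\delta]$.*

*Proof.* By continuity we may assume that all arguments in (6), including the fixed ones, are positive. By monotonicity neither of $P,P'$ dominates the other. Rename the points, and call the functions $G_2,\tilde F$ by the names $S,S'$ in the appropriate order, so that
$$P=(u_0,v_0),\quad P'=(u_1,v_1),\quad u_0<u_1,\quad v_0>v_1,\quad S(P)>S(P'),\quad S'(P)<S'(P').$$
Choose $\theta>0$ so that $H=S+\theta S'$ takes equal values at $P$ and $P'$. By (L2) for $G_2$, the function $H$ is strictly decreasing in the direction $(1,1)$.

For $\tau$ between $\tau_0=u_0-v_0$ and $\tau_1=u_1-v_1$, the line $u-v=\tau$ meets the rectangle $[u_0,u_1]\times[v_1,v_0]$ in a segment. Its lower end is dominated by $P$ or $P'$, and its upper end dominates $P$ or $P'$. So the segment contains exactly one point $Q(\tau)$ with $H(Q(\tau))=H(P)$. The path $Q$ has a closed graph, so it is continuous, and it runs from $P$ to $P'$.

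Let $\tau_*<\tau_1$ be the last value with $S(Q(\tau_*))=S(P)$, and write $O=Q(\tau_*)=(p,p')$. For $\tau>\tau_*$ we have

$$S(Q(\tau))<S(O),\qquad S'(Q(\tau))>S'(O). \tag{12}$$

So neither of $O,Q(\tau)$ dominates the other, and $Q(\tau)=(p+\gamma_\tau,p'-\gamma'_\tau)$ with $\gamma_\tau,\gamma_\tau'>0$. Put $W_\tau=[p,p+\gamma_\tau]$ and $W'_\tau=[p'-\gamma'_\tau,p']$.

The first inequality of (12) is (11) for $S$, with its first argument as control. The second is (11) for $S'$, with its second argument as control. Both persist when the fixed arguments of $\tilde F$ are given small enough windows. Thus $W_\tau\to W'_\tau\to W_\tau$.

The inequalities are strict, so either copy of $W_\tau$ here may be replaced by $W_{\tau'}$ when $\tau'$ is near $\tau$. Call $\tau$ and $\tau'$ equivalent if chains of positive even length join $W_\tau$ and $W_{\tau'}$ in both directions. The equivalence classes are open in the interval $(\tau_*,\tau_1]$, so there is only one. Take $\delta=\gamma_{\tau_1}$, and note that $\gamma_\tau\to0$ as $\tau\downarrow\tau_*$. □

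### The construction

Fix $W=[p,p+\delta]$. Let $\varepsilon>0$, and let $g$ be a vector field on $[0,1]^d$ that is *separable*, meaning that $g_i(z)=\sum_kg_{ik}(z_k)$ with each $g_{ik}$ continuous. We build a network with *principal* resources $1,\dots,d$, and write
$$z_i=(\mu_i-p)/\delta .$$
The aim is to make the excess load $y_i-C_i$ close to $g_i(z)$. Give each principal resource a route of its own, with law $G_1$ and weight 1. The rate on this route determines $z_i$.

*Sensors.* The function $X(u)=G_3(u,0,p)$ is finite and non-increasing, and by (L2) it is strictly decreasing on $W$. By piecewise linear interpolation in the variable $X$, any continuous function on $W$ is uniformly approximated by a constant plus a linear combination of functions $\min(c,X(u))$ with $c\in X(W)$. Hence there are disjoint finite sets $\mathcal S_i$ and constants $b_i$ such that, for $z\in[0,1]^d$,

$$\Big|G_1(\mu_i)+b_i+\sum_{s\in\mathcal S_i}\theta_s\,n_s\min\big(c_s,X(\mu_{k(s)})\big)-g_i(z)\Big|\le\frac\varepsilon4. \tag{13}$$

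Here $\theta_s=\pm1$, $n_s>0$, $c_s\in X(W)$, and $k(s)$ is a principal resource.

Choose $\omega>0$ with $\omega\sum_{s\in\mathcal S_i}n_s\le\varepsilon/4$ for each $i$. Then take a window $V=[p,p+\gamma]$ from Lemma 3, so narrow that

$$0\le X(u)-G_3(u,0,v)\le\omega\qquad(0\le u\le p+\delta,\ v\in V), \tag{14}$$

$$G_3(p+\delta,p,p)<G_3(p,p+\gamma,p+\gamma). \tag{15}$$

Inequality (15) holds for small $\gamma$ by (L2). It says that $G_3$ is a valve with control window $W$ and other windows $V,V$.

For each $s$ create a route, the *sensor*, with law $G_3$ and weight $n_s$, and call its flow $f_s$. Its first resource is $k(s)$. Its second is a *private* resource, used by no other route, with capacity $n_sc_s$. Its third is the top of a tree, which we now describe.

*Trees.* A *tree* is a finite rooted tree of new resources. Each has a window, and the top has window $V$. Each resource $j$ of the tree *owns* one route, which is a valve with $j$ as its control. The other resources on this route are the children of $j$, together with at most one principal resource, whose window is $W$. If principal resource $i$ is on the route, we call $j$ an *outlet* to $i$.

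Give the top depth 1. The *transfer* of a tree is the vector in $\mathbb Z^d$ whose $i$th entry is the sum of $(-1)^{\text{depth}}$ over the outlets to $i$. Every vector in $\mathbb Z^d$ is the transfer of some tree, as the following three constructions show.

1. A single resource owning a route with law $G_1$ has transfer $0$. Call such a resource, with any window, a *leaf*.
2. Lay out the chain from $V$ to $W$, with one resource controlling each valve and the next resource on its route. Fill any further positions of these valves with leaves. Let the final window $W$ be that of principal resource $i$. The chain has even length, so the transfer is the unit vector $e_i$.
3. Lay out the same chain, but let it end at a new resource. Let this resource own the valve (15), and let its two children be the tops of trees with transfers $c$ and $c'$. The transfer is $-c-c'$.

Note that the children of an outlet are always leaves.

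To the sensor $s\in\mathcal S_i$ attach a tree with transfer $\theta_se_i-e_{k(s)}$. The second term will cancel the load that the sensor itself places on $k(s)$. For each $i$ add one further tree, with transfer $e_i$ and no sensor.

*Weights and capacities.* Apart from its own route, a tree resource $j$ lies on at most one *incoming* route, which is its parent's route or a sensor. Let $W_j$ be its window. Let $B_j$ be the flow on the incoming route when $\mu_j=W_j^-$ and all other signals are zero, with $B_j=0$ if there is no such route. Working downwards from the top, choose the weight $n_j$ of the route owned by $j$, and the capacity $C_j$, so that
$$n_j\xi_j^-+B_j<C_j<n_j\xi_j^+ .$$
By (11) this is possible for all large $n_j$. Monotonicity gives two properties.

- (P1) If $\mu_j\ge W_j^+$, and no other signal on the route owned by $j$ is below its window, then $y_j<C_j$.
- (P2) If $\mu_j\le W_j^-$, and no other signal on that route is above its window, then $y_j>C_j$.

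The flow on the route owned by $j$ is $y_j$ minus the incoming flow. Iterating, the flow on an outlet's route is $(-1)^{\text{depth}}$ times the sensor's flow, plus an alternating sum of the loads along the path from the top. Adding up the flows through $i$, and using our choice of transfers, we obtain
$$y_i=G_1(\mu_i)+\sum_{s\in\mathcal S_i}\theta_sf_s+\sum_ja_{ij}y_j .$$
The last sum is over tree resources, and the $a_{ij}$ are integers. For an outlet $j$, the coefficient $a_{ij}$ is 1 if $j$ is an outlet to $i$, and 0 otherwise.

Set $C_i=\sum_ja_{ij}C_j-b_i$. We make this positive by giving the outlet of the further tree a large enough weight and capacity. Then, for all signals,

$$y_i-C_i=G_1(\mu_i)+b_i+\sum_{s\in\mathcal S_i}\theta_sf_s+\sum_ja_{ij}(y_j-C_j). \tag{16}$$

Finally, choose $M$ above all the windows, with $G_3(p,M,p)<c_s$ for all $s$. Let $\mathcal B$ be the box in which principal and tree signals lie in their windows and private signals lie in $[0,M]$. By (P1), (P2) and the choice of $M$, the excess load points strictly into $\mathcal B$ on every face belonging to a tree resource, and on the upper face belonging to each private resource.

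### Multiple equilibria

Suppose that the private resource of sensor $s$ satisfies (2), and let $v$ be the signal at the top of its tree. Whether the private signal is zero or positive,

$$f_s=n_s\min\big(c_s,G_3(\mu_{k(s)},0,v)\big). \tag{17}$$

So if $\mu\in\mathcal B$ and all non-principal resources satisfy (2), then (13), (14) and (16) give

$$|y_i-C_i-g_i(z)|\le\varepsilon/2. \tag{18}$$

**Theorem 4** *If a protocol is not tiered, then for every $N$ there is a network with at least $N$ distinct vectors of equilibrium rates. This conclusion is robust.*

*Proof.* Use the construction with $d=1$, $g(z)=\cos(\pi Nz)$ and $\varepsilon=1/2$. Let $E(\mu)$ be $y_1-C_1$ truncated to the interval $[g(z)-\varepsilon,g(z)+\varepsilon]$. For $h=0,\dots,N-1$, let $\mathcal B_h$ be the part of $\mathcal B$ with $h/N\le z\le(h+1)/N$. Add $(-1)^hE(\mu)$ to $\mu_1$, add $y_j-C_j$ to every other signal, and project onto $\mathcal B_h$. This map has a fixed point.

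The displacement points strictly inwards on every face of $\mathcal B_h$, except possibly where a private signal is zero. So at the fixed point $h/N<z<(h+1)/N$, $E=0$, and all non-principal resources satisfy (2). By (18) the truncation is inactive, so $y_1=C_1$ and we have an equilibrium. These $N$ equilibria have different rates $G_1(\mu_1)$.

Replacing each $C_j$ by $q_j(\mu_j)$ preserves the strict inequalities when $\eta$ is small, and adds $O(\eta)$ to the bound (18). The same argument then applies. □

### Arbitrary dynamics

Say that a continuous path $z$ is an *$\varepsilon$-solution* of $\dot z=g(z)$ if, in the maximum norm,

$$\Big|z(t_2)-z(t_1)-\int_{t_1}^{t_2}g(z(t))\,dt\Big|\le\varepsilon(1+t_2-t_1)\qquad\text{for all }t_1\le t_2. \tag{19}$$

If $g$ has Lipschitz constant $L$, Gronwall's inequality shows that over any period of length $T$ such a path stays within $\varepsilon(1+T)e^{LT}$ of the true solution with the same starting point.

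**Theorem 5** *Suppose a protocol is not tiered. Let $g$ be any continuous vector field on $[0,1]^d$, and let $\varepsilon>0$. Then there are a network, gains, resources $1,\dots,d$, and an open set of initial states on which $z_i=(\mu_i-p)/\delta$ ranges over the whole open cube, with the following property. Along every trajectory from this set, $z(t)$ is an $\varepsilon$-solution of $\dot z=g(z)$ until it reaches the boundary of the cube. This conclusion is robust.*

*Proof.* Suppose first that $g$ is separable, and use the construction. Give the principal resources gain $\delta$, so that $\dot z_i=y_i-C_i$, and give all others a gain $\kappa$ to be chosen. A trajectory started in the interior of $\mathcal B$ stays in $\mathcal B$ until $z$ reaches the boundary. We integrate (16) over $[t_1,t_2]$.

For a tree resource, $\int(y_j-C_j)\,dt$ is the change in $\mu_j$ divided by $\kappa$. Its modulus is at most $M/\kappa$. Thus we need not know whether the trees settle down.

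Consider next a sensor, with private signal $\nu$. Drop the suffix $s$, write $X$ for $X(\mu_k(t))$, and put $\psi=n\min(c,X)$. For almost all $t$, either $\nu>0$ and $f=nc+\dot\nu/\kappa$, or $\nu=\dot\nu=0$ and $f\ge n(X-\omega)$. In both cases
$$f\ge\psi-n\omega+\dot\nu/\kappa .$$
In the other direction we have $f\le nX$ and $f\le nc+\dot\nu/\kappa$. Loads are bounded on $\mathcal B$, so there is a $\Delta>0$, independent of $\kappa$, such that $X$ varies by at most $\omega$ in time $\Delta$. On an interval of length at most $\Delta$ there are two possibilities. Either $X\ge c$ throughout, and then $\int(f-\psi)\,dt\le M/\kappa$. Or $X\le c+\omega$ throughout, and then $f-\psi\le n\omega$. Dividing $[t_1,t_2]$ into such intervals gives

$$\Big|\int_{t_1}^{t_2}(f-\psi)\,dt\Big|\le n\omega(t_2-t_1)+\frac M\kappa\Big(1+\frac{t_2-t_1}\Delta\Big). \tag{20}$$

By (13), (16) and (20), the left side of (19) is at most $\frac\varepsilon2(t_2-t_1)+K(1+t_2-t_1)/\kappa$, with $K$ independent of $\kappa$. Take $\kappa\ge4K/\varepsilon$. Replacing the capacities by functions $q_j$ adds only $O(\eta)(t_2-t_1)$ to these estimates, so the conclusion is robust.

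For general $g$ we add coordinates, much as in the approximation of flows by neural networks [20]. Every polynomial is a sum of polynomials in single linear forms. So there are finitely many affine maps $\ell_h:[0,1]^d\to[\frac14,\frac34]$, and polynomial maps $\hat g_h:\mathbb R\to\mathbb R^d$, with $|g(z)-\sum_h\hat g_h(\ell_h(z))|\le\varepsilon/2$. Write $\hat g(\zeta)=\sum_h\hat g_h(\zeta_h)$, and let $\ell_h'$ be the linear part of $\ell_h$. The system
$$\dot z=\hat g(\zeta),\qquad\dot\zeta_h=\ell'_h(\hat g(\zeta))-\zeta_h+\ell_h(z)$$
is separable. Apply the first part to it with a tolerance $\varepsilon'$, and restrict to initial states at which each $\rho_h=\zeta_h-\ell_h(z)$ has modulus less than $\varepsilon'$.

Each $\rho=\rho_h$ is a $2\varepsilon'$-solution of $\dot\rho=-\rho$. That is, $\rho(t)=\rho(0)-\int_0^t\rho+I(t)$, where $I(0)=0$ and $|I(t_2)-I(t_1)|\le2\varepsilon'(1+t_2-t_1)$. Solving,
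$$\rho(t)=e^{-t}\big(\rho(0)+I(t)\big)+\int_0^te^{-(t-u)}\big(I(t)-I(u)\big)\,du,$$
so $|\rho(t)|\le7\varepsilon'$. For small $\varepsilon'$, therefore, $\zeta$ stays away from the boundary of its cube and $|\hat g(\zeta)-g(z)|\le3\varepsilon/4$. Hence $z$ is an $\varepsilon$-solution of $\dot z=g(z)$. □

*Proof of Theorem 1.* After Theorems 2 and 4, it remains to show that (d) fails if the protocol is not tiered. Take a smooth field on $[0,1]^2$ with an attracting circular periodic orbit. Surround the orbit by a closed, forward invariant annulus in the open square, on which $g\ne0$, and which the time-one map sends into its interior.

For small $\varepsilon$, an $\varepsilon$-solution started in the annulus returns to it at all integer times, and stays for ever in a slightly larger closed annulus on which $|g|>\varepsilon$. It cannot converge, since by (19) any limit would satisfy $|g|\le\varepsilon$. So in the network of Theorem 5 the rates $(G_1(\mu_1),G_1(\mu_2))$ fail to converge from an open set of initial states. □

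### Computational hardness

A designer might accept multiple equilibria, and hope to reach one of them with better gains or a better algorithm. The next theorem limits this hope. Call $\mu$ an *$\eta$-equilibrium* if $y_j\le(1+\eta)C_j$ for all $j$, and $y_j\ge(1-\eta)C_j$ whenever $\mu_j>0$.

We reduce from the problem Pure-Circuit. An instance has nodes $1,\dots,d$ and a set of gates. Each node is an output of exactly one gate and an input of exactly one gate. We must give each node a value in $\{0,1,\bot\}$, subject to the following rules.

- A NOT gate has one input and one output. If the input is 0 or 1, the output is its complement.
- A NOR gate has two inputs and one output. The output is 1 if both inputs are 0, and is 0 if either input is 1.
- A PURIFY gate has one input and two outputs. At least one output is 0 or 1, and if the input is 0 or 1 then both outputs equal it.

Deligkas *et al.* ([21], Corollary 2.3) proved that this problem is PPAD-complete.

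**Theorem 6** *If a protocol is not tiered, then there are a constant $\eta>0$ and a finite set of its laws such that it is PPAD-hard to find an $\eta$-equilibrium of a network with these laws and with rational weights and capacities.*

*Proof.* Define an affine function $A_i(z)$ for each node $i$, according to the gate of which it is an output. For NOT with input $k$, take $\frac12-z_k$. For NOR with inputs $k,l$, take $\frac12-z_k-z_l$. For the two outputs of PURIFY with input $k$, take $z_k-0.3$ and $z_k-0.7$. It suffices to find $z\in[0,1]^d$ such that

$$A_i(z)\ge0.1\ \Rightarrow\ z_i>0.9,\qquad A_i(z)\le-0.1\ \Rightarrow\ z_i<0.1. \tag{21}$$

Indeed, fix thresholds in $(0.1,0.2)$ and $(0.8,0.9)$ that correspond to rational signals. Read $z_i$ as 0 below the first, as 1 above the second, and as $\bot$ otherwise. Then (21) implies all three rules.

Apply the construction with $g_i(z)=A_i(z)+2(1-10z_i)^+$ and $\varepsilon=1/20$. We must exclude equilibria outside $\mathcal B$.

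A *limiter* at level $u>0$ for resource $j$ is a route with law $G_2$ and weight $N$, through $j$ and a new resource of capacity $NG_2(u,0)$. The capacity of $j$ is increased by the same amount. As in (17), the flow on the limiter in equilibrium is $NG_2(u,0)-L_j$, where
$$L_j=N\big(G_2(u,0)-G_2(\mu_j,0)\big)^+ .$$
Its effect is thus to replace $C_j$ by $C_j+L_j$ in the original network, and $L_j>0$ exactly when $\mu_j>u$. If $u<W_j^+$ and $N$ is large, no equilibrium has $\mu_j\ge W_j^+$, since there the original load $y_j$ is bounded independently of $N$.

Give each principal resource such a limiter at level $p+0.9\delta$. Give each outlet one at a level $u$ inside its window, so near the top that (P1) holds with $u$ in place of $W_j^+$.

Consider any equilibrium. The limiters keep principal resources and outlets below the tops of their windows. Working upwards from the leaves, every tree signal lies in its window: (P2) gives the lower bound, and (P1) or the limiter gives the upper bound. Hence $y_j-C_j$ equals $L_j$ for an outlet, and zero for any other tree resource.

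The value of $\min(c_s,X(\mu_k))$ is unchanged when $\mu_k$ is replaced by $\max(\mu_k,p)$, while $G_1(\mu_i)\ge G_1(\max(\mu_i,p))$. So (13), (14), (16) and (17) give
$$y_i-C_i\ge g_i(z^+)-\varepsilon/2,$$
where $z^+$ is the positive part of $z$. If $z_i<0$, then $g_i(z^+)\ge\frac12$ and $L_i=0$, and resource $i$ is overloaded. Therefore $z\in[0,1]^d$.

Now (P1) shows that $L_j=0$ for every outlet. Also $y_i-C_i=L_i$, since $\mu_i>0$. The same four relations give
$$\big|A_i(z)+2(1-10z_i)^+-L_i\big|\le\varepsilon/2 .$$
If $A_i(z)\ge0.1$ then $L_i>0$, so $z_i>0.9$. If $A_i(z)\le-0.1$ then $(1-10z_i)^+>0$, so $z_i<0.1$. This is (21).

It remains to check uniformity. Only finitely many different functions $g_{ik}$ occur, and each node is involved in a bounded number of non-zero ones. Approximating them separately, we can take all sensors, trees, limiters and capacities from a fixed finite list, with rational weights. The network has size $O(d)$, and each identity (16) has a bounded number of terms. Every strict inequality used above therefore has a margin independent of the instance, and the argument survives a small enough constant relative change in all the capacities.

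This allows us to round the capacities to rationals, so the reduction takes polynomial time. It also covers $\eta$-equilibria, each of which is an exact equilibrium for capacities within a factor $1\pm\eta$ of the given ones. □

## Examples

### Stable designs that cannot be mixed

Each of the families
$$\frac1{\sum_j\mu_j},\qquad\frac1{\max_j\mu_j},\qquad\frac1{(\sum_j\mu_j^2)^{1/2}}$$
is a tiered protocol, and all three behave identically at a single bottleneck. But no protocol containing two of them is tiered, since they define different operations $\oplus$. The first and third are an idealized form of coupled marking [22], in which one class of source is marked with the square of the probability used for another. Agreement at a single bottleneck thus gives no protection against Theorems 4–6. The same holds for the families $1/\|\mu\|_\alpha$ and $1/\|\mu\|_{\alpha'}$, however close the distinct numbers $\alpha$ and $\alpha'$ may be.

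### Compromises between the sum and the maximum

Failure does not need different classes of user. Let every source use the law $1/(\max_j\mu_j+\theta\sum_j\mu_j)$, for some $\theta>0$. The law of length two gives $u\oplus v=\max(u,v)+\beta\min(u,v)$, where $\beta=\theta/(1+\theta)$. Then
$$(1\oplus1)\oplus2=2+\beta+\beta^2\ne2+2\beta=1\oplus(1\oplus2),$$
so the protocol is not tiered for any $\theta>0$.

A stable compromise is obtained from the single band $(0,1)$, with $\varphi(u)=u/(1-u)$ and $D_F(u)=1/u$. By Theorem 3, routes with equilibrium rate at most 1 are treated in a max-min fashion. The others maximize $\sum_rn_r\log(x_r-1)$ over the remaining capacity.

### Short routes

Routes of three resources are needed in Theorem 5. Suppose that no route has more than two. Take two trajectories $\mu,\mu'$, and let $\sigma_j$ be the sign of $\mu_j-\mu_j'$. Then, for almost all $t$,
$$\frac d{dt}\sum_j\frac{|\mu_j-\mu'_j|}{\kappa_j}\le\sum_rn_r(x_r-x_r')\sum_{j\in r}\sigma_j\le0,$$
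because a sum of at most two signs is non-zero only if none of them opposes it. On such networks trajectories never separate, whatever the protocol.

## Scale invariance

Call a protocol with unique equilibrium rates *scale-free* if, in every network, multiplying all capacities by a constant multiplies the equilibrium rates by that constant.

**Theorem 7** *Suppose a protocol has the properties of Theorem 1 and is scale-free. Then there is an $\alpha\in(0,\infty]$ such that, after an increasing relabelling of the signals, every law has the form $F(\mu)=w_F/\|\mu\|_\alpha$. The equilibrium is weighted α-fair if $\alpha<\infty$, and weighted max-min fair if $\alpha=\infty$.*

*Proof.* A single route with law $G_1$ and weight 1, on a resource of capacity $C$, has rate $\min(C,G_1(0))$. Hence $G_1(0)=\infty$, and we may relabel the signals so that $G_1(u)=1/u$.

Take a law $F$ of length $k$ and a vector $\mu\in(0,\infty)^k$. Form a network with $k$ resources, one route with law $F$ through all of them, and one route with law $G_1$ at each. Let the capacities be the loads at $\mu$, so that $\mu$ is an equilibrium. When the capacities are multiplied by $\theta$, the short routes have rates $\theta/\mu_j$, and so the signals are $\mu/\theta$. Hence $F(\mu/\theta)=\theta F(\mu)$.

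It follows that $D_F(u)=w_F/u$ and that $\theta u\oplus\theta v=\theta(u\oplus v)$. The set of points outside the bands is $\{u:u\oplus u=u\}$, which is therefore invariant under scaling. So either there are no bands, giving $\alpha=\infty$, or there is the single band $(0,\infty)$.

In the latter case $u\mapsto\varphi(\theta\varphi^{-1}(u))$ is continuous and additive, hence linear. So $\varphi(\theta u)\varphi(1)=\varphi(\theta)\varphi(u)$, and $\varphi(u)=\varphi(1)u^\alpha$ for some $\alpha>0$. Theorem 3 then gives utilities with $U_r'(x)$ proportional to $(w_r/x)^\alpha$, which is the definition of weighted α-fairness. When $\alpha=\infty$, each route has a full resource at which its ratio $x_r/w_r$ is largest, and this is weighted max-min fairness. □

The step from homogeneity to powers goes back to Bohnenblust [23]. Laws of this form were used by Kelly, Raina and Voice [24] for explicit rate control. The case $\alpha=1$ is the proportional fairness per unit charge of [1].

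## Resources of several kinds

So far a law treats all resources alike, apart from their positions on the route. Suppose now that each resource has a *kind*, such as its queue discipline, and that each law is specified for a sequence of kinds. Assume (L1)–(L3), and that there is a law for every sequence of length at most three. Then Theorems 1–6 remain true, provided the definition (5) allows each signal to be first transformed by an increasing homeomorphism $\pi_\sigma$ of $[0,\infty)$ that depends only on its kind $\sigma$.

To see this, fix a law of length two for each ordered pair of kinds $(\sigma,\tau)$, and compare it with sections at positions of the same kinds. Suppose there is a reversal. The chains of Lemma 3 alternate between the two kinds and have even length. The construction therefore goes through, with the windows $V$ and $W$ assigned to resources of kind $\sigma$.

Suppose there is no reversal. The proof of (7) gives operations $\oplus_{\sigma\tau}$ that merge a signal of kind $\tau$ into one of kind $\sigma$, in any law. Fix a reference kind $o$. By Lemma 1, $\oplus=\oplus_{oo}$ is a tiered sum. Put $\pi_\tau(v)=0\oplus_{o\tau}v$, which is an increasing homeomorphism by (L1)–(L3).

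Merging $(w,0,v)$ in two ways, in a law for the kinds $(o,o,\tau)$, gives $w\oplus_{o\tau}v=w\oplus\pi_\tau(v)$. Merging $(0,u,v)$ in two ways, in a law for $(o,\sigma,\tau)$, then gives
$$\pi_\sigma(u\oplus_{\sigma\tau}v)=\pi_\sigma(u)\oplus\pi_\tau(v).$$
So (5) holds in the transformed signals. In the proofs of stability and fairness, for a resource of kind $\sigma$, replace $\varphi$ by $\varphi\circ\pi_\sigma$ and the bound $m$ by $\pi_\sigma^{-1}(m)$.

## Concluding remarks

Optimization entered the theory of rate control as a way of constructing stable algorithms. We have shown that, in the model (1)–(2) with laws satisfying (L1)–(L3), every protocol that is stable on all networks arises in this way, provided lexicographic objectives are admitted. A protocol belongs to this class exactly when no two of its sources can disagree about which of two states of a pair of resources is the more congested.

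The results have limits. They concern resources that are full, or nearly so, when they signal congestion, and they do not apply to signals that respond only weakly to load. The networks we construct may be large, with widely differing capacities, and it would be useful to know how large they must be for a protocol that is nearly tiered. Theorems 4 and 6 do not involve the gains, but Theorem 5 uses two different ones, and we do not know whether it holds with a common gain. Theorem 2 ignores delays. Finally, the corresponding classification remains open when sources may split their traffic over several routes, or when losses thin a flow along its route.
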